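# Can Renumbering the Users Make an MLP as Good as a GNN?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph neural networks (GNNs) are preferred to multi-layer perceptrons (MLPs) in communication networks because they exploit permutation invariance. An MLP also becomes invariant if the users are put in a canonical order before the input is read. This paper determines how much the best possible ordering can achieve. We consider networks with $n$ nodes and Gaussian features, and additive targets that a GNN learns with $O(1)$ samples and training time. With node features, a suitable ordering closes the gap. With link features, such as fading channels, an MLP in the neural tangent kernel regime needs $\Omega(n/\log n)$ samples and training time under every ordering rule. An explicit rule attains this order, and we find the exact optimal learning curve for every invariant target. With features indexed by $k\ge3$ nodes, the optimal sample complexity over all ordering rules and all orthogonally equivariant algorithms is $\Theta(n^{k-2}/\log^2 n)$. This last lower bound holds at any width and depth, with or without feature learning.

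**Index Terms**—Canonicalization, communication networks, graph neural networks, neural tangent kernel, sample complexity.

## I. Introduction

MLPs were among the first neural networks used for resource management [1], and GNNs have since been found to scale much better with the number of users [2]. Shen, Zhang and Letaief [3] studied this difference through the neural tangent kernel (NTK) [4]. For targets of the form $\sum_i(\beta^Tx_i)^p$, they reported gaps in convergence and generalization that grow with the number of nodes, and attributed them to permutation invariance. They also asked whether more data can make up for the architecture.

There is a cheaper remedy than more data: renumber the users according to their channels and keep the MLP. Sun, Wu and Yang [5] observed large savings from such ranking, and left open how to rank users whose states are not scalars. In machine learning the method is called canonicalization [6]. Its theory includes obstructions to continuity [7], approximation and eigenvalue bounds for sorted kernels [8], and comparisons with group averaging [9]. Closest to our question, Sverdlov et al. [10] compared canonicalizations through covering numbers. They showed that Hilbert curve sorting of point clouds gives a much better generalization bound than lexicographic sorting.

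These results do not say what the *best* ordering can do for a trained MLP on a large graph. The known lower bounds for fully connected networks do not apply either. Rotation invariant kernels in dimension $N$ need $N^{p-o(1)}$ samples to fit spherical harmonics of degree $p$ [11], and related obstructions hold for orthogonally equivariant algorithms [12], [13]. Those arguments concern prescribed input distributions, whereas renumbering changes the distribution. An ordering rule may be discontinuous, may have unlimited computing power, and may even compute the label and hide it in the order.

We control all rules at once through one quantity, $L=\log n!$. A renumbering can move a Gaussian input by about $\sqrt{2L}$ along a fixed low-dimensional subspace, and no further. With link features, this budget can be spent in any direction. This characterizes the kernels that renumbering can create (Theorem 2), from which we obtain the optimal convergence and generalization of a renumbered MLP (Theorems 3 and 4). We then leave the NTK regime and show that, after canonicalization by any finite group $G$, equivariant algorithms need order $N/\log^2|G|$ samples. This is tight for node permutations (Theorems 5 and 6). To our knowledge, these are the first such separations that hold for every canonicalization and come with matching constructions.

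Three ideas are borrowed. The linearization of kernel matrices in high dimension, and the ridge that it induces, come from [14], [15]. The combination of spherical hypercontractivity with a martingale comes from Klartag and Regev [16]. Encoding a direction by selecting one of exponentially many vectors is the idea of Raz's protocol [17].

## II. Preliminaries

### A. Permutation Invariant Targets

Fix integers $k,d,p\ge1$. An input is an array $X=(x_e)_{e\in[n]^k}$ of independent standard Gaussian vectors in $\mathbb R^d$, viewed as a vector of dimension $N=dn^k$. The cases $k=1$ and $k=2$ are node features and link features. A permutation $\pi$ acts by applying $\pi$ to every index, and the result is written $\pi\star X$. A *target* is a permutation invariant function $y(X)$ with $\mathbb Ey=0$ and $\mathbb Ey^2=1$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable or a kernel. The operator norm is $\|\cdot\|_{\rm op}$, and $X'$ is an independent copy of $X$. Limits are taken as $n\to\infty$. Targets and rules may depend on $n$, and $o_P,O_P$ denote orders in probability.

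**Example 1.** (Interference channel) With i.i.d. Rayleigh fading, the channel matrix is an input with $k=d=2$. For equal weights and noise powers, the standardized optimal sum rate is a target. So is the $\pm1$ indicator that this rate exceeds its median.

**Example 2.** (Additive targets) Let $\psi$ be the vector of orthonormal Hermite polynomials on $\mathbb R^d$ of degrees $1,\dots,p$. Define
$$\Psi(X)=n^{-k/2}\sum_e\psi(x_e),\qquad \mathcal A=\{\langle w,\Psi\rangle:|w|=1\}.$$
The class $\mathcal A$ contains the standardized targets of [3]. We have $\mathbb E\Psi\Psi^T=I$ and $\sup_n\mathbb E|\Psi|^4<\infty$. Hence the clipped features $v_R=\Psi/\max(R,|\Psi|)$ satisfy
$$|v_R|\le1,\qquad \|\Psi-Rv_R\|\le C/R. \tag{1}$$

### B. Renumbering Rules

A *rule* is any measurable map $X\mapsto\pi_X$. The MLP receives $\tilde X=\pi_X\star X$ at both the training and the test stage. The rule is *canonical* if $\tilde X$ is almost surely an invariant function of $X$, in which case the renumbered MLP is permutation invariant. Our lower bounds hold for all rules, and our constructions are canonical.

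### C. Training in the NTK Regime

As in [18], the MLP reads inputs normalized to unit length. Its NTK is then
$$K(X,X')=\chi\!\left(\frac{\langle\tilde X,\tilde X'\rangle}{|X||X'|}\right),\qquad \chi(s)=\sum_{j\ge0}c_js^j,$$
with $c_j\ge0$ and $\chi(1)<\infty$. We assume $c_0,c_1>0$ and set $\gamma=\chi(1)-c_0$. This covers ReLU networks of any fixed depth with all layers trained. For two layers, $c_0=1/\pi$, $c_1=1$ and $\chi(1)=2$.

Take $m$ independent samples $X_i$, with label vector $\mathbf y$ and kernel matrix $H$. Gradient flow on half the mean squared error, started from the zero function, gives
$$f_t(X)=\sum_{i=1}^ma_iK(X,X_i),\qquad \mathbf a=H^{-1}(I-e^{-tH/m})\mathbf y. \tag{2}$$
The formula is extended by continuity if $H$ is singular. The test error is $\mathcal E=\mathbb E_X(f_t(X)-y(X))^2$. Since $\|H/m\|_{\rm op}\ge c_0$, stable step sizes are $O(1)$, so $t$ measures the number of gradient steps up to a constant.

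The following standard fact gives bounds that do not depend on $n$.

**Lemma 1.** *Consider the kernel $\langle\Phi(X),\Phi(X')\rangle$. Suppose that $\mathbb E|\Phi|^4$, $\mathbb Ey^4$ and $|w|$ are at most $B$, and that $\|y-\langle w,\Phi\rangle\|\le\varepsilon$. There are $m$ and $t$, depending only on $B$ and $\varepsilon$, such that $\mathcal E\le9\varepsilon^2$ with probability at least $1-\varepsilon$.*

*Proof.* Let $T$ be the integral operator of the kernel. The population flow has residual $e^{-tT}y$, whose norm is at most $\varepsilon+B\sup_{s\ge0}\sqrt s\,e^{-ts}$. Fix $t$ so that this is at most $2\varepsilon$. The empirical flow solves the same linear ODE with $\mathbb E\Phi\Phi^T$ and $\mathbb Ey\Phi$ replaced by sample means. These have mean square error at most $B/m$, so the two flows are close at time $t$ once $m$ is large in terms of $B$ and $\varepsilon$. ∎

Our baseline is the two-layer GNN that applies a shared network to each $x_e$, then sums, centers and normalizes the outputs. Its tangent features are $n^{-k/2}\sum_e(\xi(x_e)-\mathbb E\xi)$, where $\xi$ denotes the tangent features of the shared network. Assume that $\mathbb E|\xi|^4<\infty$ and that linear functions of $\xi-\mathbb E\xi$ approximate $\psi$ in $L^2$, as for a ReLU network with biases. By independence, pooling preserves the approximation error and keeps fourth moments bounded. Lemma 1 therefore shows that *the GNN learns $\mathcal A$ to any fixed accuracy with $m,t=O(1)$.*

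## III. Main Results

We first introduce the two tools behind the analysis, and then summarize the results.

### A. The Renumbering Budget

Recall that $L=\log n!\sim n\log n$. Let $P_W$ be the orthogonal projection onto a subspace $W$. For a given rule, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma=\mathbb E\tilde X\tilde X^T$.

**Lemma 2.** (The budget) *For every rule, every fixed subspace $W$ of dimension $j$, and every $s\ge0$,*
$$\Pr\big(|P_W\tilde X|>\sqrt{2L}+\sqrt j+s\big)\le e^{-s^2/2}.$$
*Consequently, $\lambda_j\le6L/j+9$.*

*Proof.* For fixed $\pi$, the function $|P_W(\pi\star X)|$ is 1-Lipschitz and has mean at most $\sqrt j$. Gaussian concentration and a union bound give the probability bound $e^Le^{-(\sqrt{2L}+s)^2/2}\le e^{-s^2/2}$. Taking $W$ to be spanned by the top $j$ eigenvectors gives $j\lambda_j\le\mathbb E|P_W\tilde X|^2\le3(2L+j+2)$. ∎

For $k\ge2$, the whole budget can be spent in a chosen direction. The construction lets a few anchor users select their strongest neighbors.

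**Lemma 3.** (Steering) *Let $k\ge2$ and $r=2\lfloor(\log n)/2\rfloor$. There is a linear isometry $A:\mathbb R^r\to\mathbb R^N$ with the following property. For every invariant map $u$ from inputs to unit vectors of $\mathbb R^r$, some canonical rule satisfies*
$$\langle Au(X),\tilde X\rangle\ge(1-o_P(1))\sqrt{2L}.$$
*Given $u(X)$, the rule takes polynomial time.*

*Proof.* First sort the nodes by the first coordinate of $x_{(i,\dots,i)}$. This step is almost surely canonical, and it leaves the non-diagonal entries i.i.d. Gaussian. Set
$$b=\lceil\log^2n\rceil,\qquad J=\lfloor(n-2n/\log n)/b\rfloor.$$
The first $rJ\le n/\log n$ nodes are anchors and keep their positions. Denote them by $a(j,l)$, for $j\in[J]$ and $l\in[r]$. Divide the next $Jb$ positions into blocks $I_1,\dots,I_J$ of size $b$. Let $z_{i,a}$ be the first coordinate of $x_{(i,a,\dots,a)}$.

Fix a unit vector $u$. For $j=1,\dots,J$, fill $I_j$ with the $b$ unplaced nodes $i$ that have the largest scores $\sum_lu_lz_{i,a(j,l)}$. Put the remaining nodes last, in their sorted order.

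Each stage has at least $n/\log n$ candidates. Their scores are independent standard Gaussians given the earlier stages, because each stage uses new anchors. Choose $\zeta$ with $\Pr(\mathcal N(0,1)>\zeta)=(\log n)^4/n$, so that $\zeta\sim\sqrt{2\log n}$. The expected number of scores above $\zeta$ is at least $\log^3n$. By the Chernoff bound, fewer than $b$ exceed $\zeta$ with probability at most $e^{-(\log^3n)/8}$, for large $n$.

Define $A$ by
$$\langle Au,X\rangle=(Jb)^{-1/2}\sum_{j=1}^J\sum_{i\in I_j}\sum_{l=1}^ru_lz_{i,a(j,l)}.$$
The coordinates in this sum are distinct, so $A$ is an isometry. If every stage succeeds, then $\langle Au,\tilde X\rangle\ge\sqrt{Jb}\,\zeta\sim\sqrt{2L}$.

To let $u$ depend on $X$, round its coordinates to multiples of $1/\log^2n$ and renormalize. This moves $u$ by $o(1)$ and leaves at most $(3\log^2n)^r=e^{o(\log^3n)}$ possible values. A union bound covers all values and all stages. By Lemma 2 applied to the range of $A$, the rounding changes the inner product by $o_P(\sqrt L)$. ∎

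### B. Overview of Theoretical Results

**Theorem 1.** (Informal) *The cost of learning the class $\mathcal A$ to a fixed small error is as follows.*

| Features | GNN: samples and time | Best rule, MLP in the NTK regime: samples and time | Best rule, best equivariant algorithm: samples |
|---|---|---|---|
| Nodes ($k=1$) | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| Links ($k=2$) | $\Theta(1)$ | $\Theta(n/\log n)$ | $\Theta(1)$ |
| $k\ge3$ | $\Theta(1)$ | at least the next entry, in samples | $\Theta(n^{k-2}/\log^2n)$ |

*The lower bounds allow the rule to know the target. The upper bounds use polynomial-time canonical rules that depend on the accuracy but not on the target.*

*Proof.* The GNN column follows from Lemma 1, and the first row from Proposition 1. The entry $\Theta(n/\log n)$ is Theorem 4. The remaining entries follow from Theorems 5 and 6. ∎

Three scales explain the table. Renumbering can put a signal of size $L$ into $\langle\tilde X,\tilde X'\rangle$. Gradient flow compares this signal with the diagonal term $N$, and needs $N/L$ samples. The best equivariant algorithm compares it with the noise level $\sqrt N$, and needs $N/L^2$ samples.

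## IV. Detailed Analysis

### A. Kernels Created by Renumbering

Let $k\ge2$ and $\rho(X,X')=\langle\tilde X,\tilde X'\rangle/(2L)$. A *feature map* is a measurable map $v$ from inputs to the unit ball of $\ell^2$. Write $\kappa(X,X')=\langle v(X),v(X')\rangle$. We say that a rule *realizes* $v$ if
$$\|\rho-\kappa\|_{\rm op}=o(1),\qquad \|\rho-\kappa\|\le o(1)+7\sqrt N/L, \tag{3}$$
where the first norm is that of the integral operator on $L^2$.

**Theorem 2.** (Characterization of renumbered kernels) *Every rule realizes some feature map, which can be taken invariant if the rule is canonical. Conversely, every invariant feature map is realized by a canonical rule.*

*Proof.* Let $W$ be any subspace of dimension at most $2n$ that contains the top $n$ eigenvectors of $\Sigma$. Put $Q=I-P_W$ and $w(X)=P_W\tilde X/\sqrt{2L}$. Then
$$\rho(X,X')=\langle w(X),w(X')\rangle+\langle Q\tilde X,Q\tilde X'\rangle/(2L).$$
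The last kernel has the same nonzero eigenvalues as $Q\Sigma Q/(2L)$. By interlacing, the $i$-th is at most $\lambda_{n+i}/(2L)$. By Lemma 2, this kernel has operator norm $o(1)$ and squared $L^2$ norm at most
$$\frac1{4L^2}\sum_{j=n+1}^N\Big(\frac{6L}j+9\Big)^2\le\frac{18}n+\frac{41N}{L^2}.$$
Set $v_W=w/\max(1,|w|)$. Lemma 2 also gives $\|w-v_W\|\le(\sqrt{2n}+\sqrt2)/\sqrt{2L}=o(1)$. The kernels of $w$ and $v_W$ thus differ by $o(1)$ in $L^2$, and hence in operator norm. So the rule realizes $v_W$, which is a function of $\tilde X$.

For the converse, let $v$ be invariant, and take $r$ from Lemma 3. Let $\bar v\in\mathbb R^{r/2}$ be the projection of $v$ onto the top $r/2$ eigenvectors of $\mathbb Evv^T$. This operator has trace at most one, so the kernels of $v$ and $\bar v$ differ by at most $\sqrt{2/r}$ in $L^2$.

Divide the range of $|X|$ into $r/2$ equiprobable intervals, and let $\iota(X)$ be the index of the interval containing $|X|$. With $e_j$ denoting the standard basis of $\mathbb R^{r/2}$, define the invariant unit vector
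$$u=\big(\bar v,\ \sqrt{1-|\bar v|^2}\,e_{\iota(X)}\big)\in\mathbb R^r.$$
Since $\Pr(\iota(X)=\iota(X'))=2/r$, the kernels of $u$ and $\bar v$ also differ by at most $\sqrt{2/r}$.

Apply Lemma 3 to $u$. For the resulting rule, choose $W$ to contain the range of $A$ as well. Then $\langle Au,v_W\rangle\ge1-o_P(1)$. Both vectors lie in the unit ball, so $\|Au-v_W\|\to0$. The rule realizes $v_W$, hence $u$, and hence $v$. ∎

For $v=v_R$ the dimension is fixed, so no projection is needed and the rule takes polynomial time.

From now until Section IV-D, let $k=2$ and
$$\theta=\frac{2L}N\sim\frac{2\log n}{dn}.$$
We claim that a rule realizing $v$ gives the MLP the kernel
$$K=c_0+c_1\theta\kappa+\Delta,\qquad \|\Delta\|=o(\theta). \tag{4}$$
Indeed, $\sqrt N/L\to0$, so $\|\rho-\kappa\|\to0$. The argument of $\chi$ is $s=\theta\rho N/(|X||X'|)$. Outside an event of probability $O(e^{-cn})$, both $|X|^2/N$ and $|X'|^2/N$ lie within $n^{-1/2}$ of one. Since $|s|\le1$ always, it follows that $\|s-\theta\kappa\|=o(\theta)$. Finally,
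$$|\chi(s)-c_0-c_1s|\le\chi(1)s^2\le\chi(1)\big(|s-\theta\kappa|+\theta|s|\big),$$
and the right side has $L^2$ norm $o(\theta)$.

**Renumbering acts as a ridge penalty**: The diagonal of $H$ equals $c_0+\gamma$. By (4), a renumbered MLP therefore behaves like kernel regression with an intercept, the kernel $\kappa$, and a ridge $\gamma/(c_1\theta)$ of order $n/\log n$. The rule can choose any invariant $\kappa$ with diagonal at most one, including a clipped GNN kernel. It cannot lower the ridge.

### B. Convergence

**Theorem 3.** (No rule gives fast convergence) *Let $k=2$. For every rule and target, and all $m$ and $t$,*
$$\mathbb E\Big[\frac1m\sum_i\big(f_t(X_i)-y(X_i)\big)^2\Big]\ge\exp\Big(-2t\Big[(c_1+o(1))\theta+\frac{\chi(1)}m\Big]\Big).$$

*Proof.* The training loss is $\mathbf y^Te^{-2tH/m}\mathbf y/m$. Its expectation is the integral of $e^{-2t\lambda}$ against the expected spectral measure of $H/m$ at the vector $\mathbf y/\sqrt m$. This is a probability measure, since $\mathbb Ey^2=1$. Its mean is
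$$\mathbb E\,\mathbf y^TH\mathbf y/m^2\le\mathbb E[y(X)y(X')K(X,X')]+\chi(1)/m.$$
By (4), $\mathbb Ey=0$ and $|\kappa|\le1$, the first term is at most $(c_1+o(1))\theta$. Jensen's inequality completes the proof. ∎

The term $\chi(1)/m$ accounts for memorization of the training set. Once $m$ is of order $n/\log n$ or more, halving the training loss takes time $\Omega(n/\log n)$. The constant $c_1$ is shown to be sharp after the next proof.

### C. Generalization

For $\nu>0$, define
$$\mathcal E^*(y,\nu)=\min\big\{\|y-g\|^2:\ \mathbb Eg=0,\ (\operatorname{osc}g)^2\le4\nu\,\mathbb E[g(y-g)]\big\}, \tag{5}$$
where $\operatorname{osc}g$ is the essential supremum of $g$ minus its essential infimum. The feasible set is closed and convex in $L^2$, so the minimum is attained. Replacing $g$ by $\mathbb E[g\mid y]$ preserves feasibility and does not increase the objective. Thus the minimizer is a function of $y$, and $\mathcal E^*$ depends only on $\nu$ and the law of $y$.

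**Theorem 4.** (The optimal learning curve) *Let $k=2$.*

*(i) If $\min(m,t)=o(n/\log n)$, then $\mathcal E\ge1-o_P(1)$ for every rule and target.*

*(ii) Suppose that $m\theta\to\alpha\in(0,\infty)$ and $t\theta\to\tau\in(0,\infty]$, and that the rule realizes $v$. Let $T$ be the integral operator of $\langle v(X)-\mathbb Ev,v(X')-\mathbb Ev\rangle$. Then $\mathcal E=\|y-q(T)y\|^2+o_P(1)$, where*
$$q(s)=\frac{c_1\alpha s}{\gamma+c_1\alpha s}\Big(1-e^{-\tau(\gamma/\alpha+c_1s)}\Big).$$

*(iii) In this regime, let $\tau=\infty$ and $\nu=c_1\alpha/\gamma$. Every rule has $\mathcal E\ge\mathcal E^*(y,\nu)-o_P(1)$, and some canonical rule has $\mathcal E=\mathcal E^*(y,\nu)+o_P(1)$.*

*(iv) For every $\varepsilon>0$, there are finite $\alpha,\tau$ and one polynomial-time canonical rule such that $\mathcal E\le\varepsilon+o_P(1)$ for every $y\in\mathcal A$.*

*Proof.* (i) By (2), $|\mathbf a|\le\min\{t/m,1/\lambda_{\min}(H)\}\,|\mathbf y|$. When $m\theta\to0$, (4) shows that $H-c_0\mathbf 1\mathbf 1^T-\gamma I$ has Frobenius norm $O_P(m\theta)$, so $\lambda_{\min}(H)\ge\gamma-o_P(1)$. In either case, $|\mathbf a|=O_P(\min(m,t)/\sqrt m)$. By Cauchy–Schwarz,
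$$\|f_t-c_0\mathbf 1^T\mathbf a\|\le|\mathbf a|\Big(\sum_i\|K(\cdot,X_i)-c_0\|^2\Big)^{1/2}=O_P\big(\theta\min(m,t)\big)=o_P(1).$$
The distance from $y$ to the constants is one, which proves (i).

(ii) We find the coefficients, then the nonconstant part of $f_t$, and then its constant part.

Let $V$ be the matrix with rows $v(X_i)$. By (4),
$$H=c_0\mathbf 1\mathbf 1^T+M,\qquad \|M-\gamma I-c_1\theta VV^T\|_{\rm op}=o_P(1). \tag{6}$$
Here the off-diagonal error has Frobenius norm $o_P(m\theta)$, and the diagonal error is at most $c_1\theta$. With probability tending to one, the spectrum of $M$ lies in a fixed interval $[\gamma/2,C]$. The Sherman–Morrison formula gives
$$H^{-1}=M^{-1}-\frac{M^{-1}\mathbf 1\mathbf 1^TM^{-1}}{1/c_0+\mathbf 1^TM^{-1}\mathbf 1}.$$
Deleting $1/c_0$ changes this matrix by $O(1/m)$ in norm. The result is the pseudoinverse $(\Pi M\Pi)^+$, where $\Pi=I-\mathbf 1\mathbf 1^T/m$. With $V_0=\Pi V$, we obtain
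$$\|H^{-1}-(\gamma\Pi+c_1\theta V_0V_0^T)^+\|_{\rm op}=o_P(1). \tag{7}$$

Let $\varphi(\lambda)=(1-e^{-\tau\lambda/\alpha})/\lambda$. Regard $(1-e^{-t\lambda/m})/\lambda$ as a function of $z=1/\lambda\in[0,2/\gamma]$, with value zero at $z=0$. It converges uniformly to the continuous function $\varphi(1/z)$. Polynomial approximation and (7) give
$$\mathbf a=\varphi(\gamma I+c_1\theta V_0V_0^T)\,\Pi\mathbf y+o_P(\sqrt m), \tag{8}$$
where the error is in Euclidean norm. In particular, $|\mathbf a|=O_P(\sqrt m)$ and $\mathbf 1^T\mathbf a=o_P(m)$.

Set $\omega=c_1\theta V^T\mathbf a$. By (4) and Cauchy–Schwarz, up to $o_P(1)$ in $L^2$,
$$f_t=b_0+\langle v-\mathbb Ev,\omega\rangle,\qquad b_0=c_0\mathbf 1^T\mathbf a+\langle\mathbb Ev,\omega\rangle.$$
Define the operator $S\omega=\langle v-\mathbb Ev,\omega\rangle$, so that $T=SS^*$. Since $|v|\le1$, the sample means $V_0^TV_0/m$ and $V_0^T\mathbf y/m$ lie within $O_P(m^{-1/2})$ of $S^*S$ and $S^*y$. Equation (8) now yields
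$$\omega=c_1\alpha\,\varphi(\gamma I+c_1\alpha S^*S)\,S^*y+o_P(1).$$
Hence $S\omega=q(T)y+o_P(1)$.

It remains to show that $b_0=o_P(1)$. By (6) and $\mathbf 1^T\mathbf a=o_P(m)$, we have $\mathbf 1^TH\mathbf a/m=b_0+o_P(1)$. On the other hand, $H\mathbf a=\mathbf y-e^{-tH/m}\mathbf y$. The mean of $\mathbf y$ is $o_P(1)$, and (7) gives
$$|e^{-tH/m}\mathbf 1|\le(m/t)\,|H^{-1}\mathbf 1|=o_P(\sqrt m).$$
So $\mathbf 1^TH\mathbf a/m=o_P(1)$, as required.

(iii) Now $q(s)=\nu s/(1+\nu s)$, so $g=q(T)y$ is the unique solution of $g=\nu T(y-g)$. Write $g=S\omega$ with $\omega=\nu S^*(y-g)$. Then $\mathbb Eg=0$, $\operatorname{osc}g\le2|\omega|$, and $|\omega|^2=\nu\,\mathbb E[g(y-g)]$. Thus $g$ is feasible in (5), which gives the lower bound.

Conversely, let $g$ minimize (5). If $g=0$, take $v=0$. Otherwise, let $\sigma^2=\nu\,\mathbb E[g(y-g)]>0$, and let $c$ be the midpoint of the range of $g$. Then $v=(g-c)/\sigma$ is an invariant feature map, and $\nu T(y-g)=g$. Theorem 2 provides a canonical rule that realizes $v$.

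(iv) Realize $v_R$. By (1), every $y\in\mathcal A$ lies within $C/R$ of some $S\omega$ with $|\omega|=R$. Therefore
$$\|y-q(T)y\|\le\frac CR+R\sup_{s\ge0}\sqrt s\,(1-q(s))\le\frac CR+R\Big(\sqrt{\frac\gamma{c_1\alpha}}+\frac1{\sqrt{c_1\tau}}\Big).$$
Choose $R$ large, and then $\alpha$ and $\tau$. ∎

**Binary targets**: Since $\operatorname{tr}T\le1$ and $q$ is increasing, part (ii) gives $\mathcal E\ge(1-q(1))^2-o_P(1)$ for every rule. If $y=\pm1$, the rule realizing $v=y$ attains this bound. For the binary target of Example 1 and a two-layer ReLU network trained to convergence, the least possible limiting test error is therefore
$$\frac1{(1+\nu)^2},\qquad \nu=\lim\frac{m\log n}{(2-1/\pi)\,n}.$$
For this rule, $\Pi\mathbf y$ is an eigenvector of $\gamma\Pi+c_1\theta V_0V_0^T$ with eigenvalue $\gamma+c_1\alpha+o_P(1)$. By (7), the training loss tends to $e^{-2\tau(c_1+\gamma/\alpha)}$. Letting $\alpha\to\infty$ shows that the constant in Theorem 3 is sharp.

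**What the optimal rules compute**: The rule in (iii) evaluates the target. The rule in (iv) does not, but it computes pooled features, as a GNN would, and writes them into the order. These rules show that the lower bounds cannot be improved. They are not proposed as substitutes for a GNN.

### D. Are Node Features Different?

For $k=1$, the budget $L$ exceeds the dimension $N$, and the obstruction disappears.

**Proposition 1.** *Let $k=1$ and $\varepsilon>0$. There are $m,t$ independent of $n$, and one polynomial-time canonical rule, such that for all large $n$ and every $y\in\mathcal A$, the MLP has $\mathcal E\le\varepsilon$ with probability at least $1-\varepsilon$.*

*Proof.* Let $u=(v_R,\sqrt{1-|v_R|^2})$, a unit vector of fixed dimension $r$. Draw an $N\times r$ matrix $A$ with independent standard Gaussian entries, so that $A^TA/N\to I$.

For a fixed unit vector $z$, the empirical distributions of the $n$ node features in $Az$ and in $X$ both converge to the Gaussian law in the 2-Wasserstein distance. Hence $\min_\pi|\pi\star X-Az|^2/N\to0$ in probability. A finite net makes this uniform in $z$. Fix a sequence of matrices $A$ for which $A^TA/N\to I$ and this uniform convergence holds in probability over $X$.

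Let $\tilde X$ be the renumbering closest to $Au(X)$. It is found by linear assignment. The minimizer is almost surely unique when the rows of $Au(X)$ are distinct, and ties are broken lexicographically. Then $K-\chi(\langle u(X),u(X')\rangle)\to0$ in $L^2$, and the two kernels agree on the diagonal. For fixed $m$ and $t$, their predictors (2) therefore differ by $o_P(1)$.

The second kernel has a feature map of squared norm $\chi(1)$ that contains $\sqrt{c_1}\,v_R$ among its coordinates. Choose $R$ large, and apply (1) and Lemma 1. ∎

### E. Can Another Training Algorithm Close the Gap?

An algorithm is *orthogonally equivariant* if applying one orthogonal matrix to all training inputs and to the test input does not change the law of its prediction. This holds for gradient descent and SGD on any MLP with an i.i.d. centered Gaussian first layer, at any width, depth and step size [12], [13]. It need not hold for coordinatewise methods such as Adam.

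The next theorem allows canonicalization by any finite set of orthogonal maps.

**Theorem 5.** (Lower bound beyond the NTK regime) *Let $X$ be standard Gaussian in $\mathbb R^N$, and let $G$ be a finite set of orthogonal matrices. Let $\tilde X=O_XX$ for any measurable choice of $O_X\in G$. If $\mathbb Ey(X)^4\le B$, every orthogonally equivariant algorithm trained on $m$ samples $(\tilde X_i,y(X_i))$ satisfies*
$$\mathbb E\big(f(\tilde X)-y(X)\big)^2\ge\mathbb E\operatorname{Var}\big(y\,\big|\,|X|\big)-C\sqrt B\left(\frac{m(1+\log|G|)^2}N\right)^{1/4},$$
*where $C$ is an absolute constant.*

We use the following consequence of Beckner's hypercontractive inequality [19]: a spherical harmonic $Y$ of degree $j$ satisfies $\|Y\|_{L^\eta}\le(\eta-1)^{j/2}\|Y\|_{L^2}$ for $\eta\ge2$. Densities and integrals on a sphere refer to the uniform probability measure. The next lemma is a variant of [16, Theorem 5.2], which treats orthogonal pairs of vectors.

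**Lemma 4.** *Let $\ell\ge1$ be an integer and $D\ge100\ell^2$. Let $h$ and $h'$ be probability densities on $S^{D-1}$, both bounded by $e^\ell$. If $U$ is uniform, then*
$$\int\operatorname{Var}\big(\mathbb E[h(U)\mid\langle U,z\rangle]\big)\,h'(z)\,dz\le C\ell^2/D.$$

*Proof.* Expand $h=\sum_jh_j$ in spherical harmonics, and let $b_j$ be the dimension of the harmonics of degree $j$. The sequence $b_j$ is increasing, and $b_j\ge\binom{D+j-2}{j}\ge((D-1)/j)^j$ for $j\ge1$.

By the Funk–Hecke formula, $\mathbb E[h_j(U)\mid\langle U,z\rangle]=h_j(z)P_j(\langle U,z\rangle)$. Here the $P_j$ are orthogonal polynomials with $\mathbb EP_j(\langle U,z\rangle)^2=1/b_j$. The variance in the statement therefore equals $\sum_{j\ge1}h_j(z)^2/b_j$.

For $1\le j\le\ell$, Hölder's inequality and hypercontractivity with $\eta=2\ell/j$ give
$$\int h\,h_j^2\le e^{2\ell/\eta}\|h_j\|_{L^\eta}^2\le(2e\ell/j)^j\|h_j\|^2.$$
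The same bound holds for $\int h'h_j^2$. Since $\|h_j\|^2=\int hh_j\le(\int hh_j^2)^{1/2}$, we get $\|h_j\|^2\le(2e\ell/j)^j$. Hence
$$\frac1{b_j}\int h'h_j^2\le\Big(\frac{4e^2\ell^2}{j(D-1)}\Big)^j,$$
and these terms sum to $O(\ell^2/D)$. The terms with $j>\ell$ contribute at most
$$e^\ell\|h\|^2/b_\ell\le\big(e^2\ell/(D-1)\big)^\ell=O(\ell/D).\qquad∎$$

*Proof of Theorem 5.* Put $\ell=\lceil\log(4|G|)\rceil$ and $\delta=\ell\sqrt{m/N}$. We may assume that $\delta$ is below a small absolute constant, since otherwise the bound is trivial for large $C$. In particular, $m\le N/2$ and $N\ge200\ell^2$.

*Step 1: What the algorithm sees.* Let $W$ be the span of the training inputs $\tilde X_i$. Orthogonal maps that fix $W$ pointwise leave the training set unchanged. So the law of the prediction depends on the test input only through $P_W\tilde X$ and $|X|$. Let $\mathcal F$ be generated by these two quantities and the training data. With $y^\circ=y-\mathbb E[y\mid|X|]$, the error is at least
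$$\mathbb E\operatorname{Var}(y\mid\mathcal F)=\|y^\circ\|^2-\|\mathbb E[y^\circ\mid\mathcal F]\|^2. \tag{9}$$

*Step 2: Projections of a bounded density.* Apply Gram–Schmidt to $\tilde X_1,\dots,\tilde X_m$, and call the result $z_1,\dots,z_m$. The law of each $\tilde X_j$ is at most $|G|$ times the Gaussian law. Given the earlier samples, $z_j$ thus has density at most $|G|$ on the unit sphere of $\{z_1,\dots,z_{j-1}\}^\perp$. This space has dimension at least $N/2$.

Let $h\le2|G|$ be a density on $S^{N-1}$, and let $U$ be uniform and independent of the training data. Define the martingale
$$M_j=\mathbb E\big[h(U)\,\big|\,X_1,\dots,X_j,\langle U,z_1\rangle,\dots,\langle U,z_j\rangle\big],\qquad M_0=1.$$
Given the past, the direction of the unrevealed part of $U$ is uniform on the same sphere as $z_j$, and is independent of $X_j$. As a function of this direction, $h/M_{j-1}$ is a density. It is bounded by $e^\ell$ whenever $M_{j-1}\ge1/2$. So while $|M_{j-1}-1|\le1/2$, Lemma 4 bounds the conditional variance of $M_j$ by $C\ell^2/N$.

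Stop the martingale when it first leaves $[1/2,3/2]$. The stopped martingale has variance at most $C\delta^2$ at time $m$, so it leaves this interval with probability at most $4C\delta^2$. Since $M_m\ge0$ has mean one,
$$\mathbb E|M_m-1|=2\,\mathbb E(1-M_m)_+\le C'\delta. \tag{10}$$

*Step 3: Bounded labels.* Let $|\phi(X)|\le1$ and $\mathbb E[\phi\mid|X|]=0$. Condition on $|X|$, and tilt the law of $X$ by $1\pm\phi$. Under the two tilted laws, $\tilde X/|X|$ has densities $h^\pm\le2|G|$. The corresponding variables $M_m^\pm$ are the densities of its projection onto $W$, relative to the projection of $U$. By (10),
$$\mathbb E\big|\mathbb E[\phi\mid\mathcal F]\big|=\tfrac12\,\mathbb E|M_m^+-M_m^-|\le C'\delta.$$
As $|\phi|\le1$, we also have $\|\mathbb E[\phi\mid\mathcal F]\|^2\le C'\delta$.

*Step 4: Truncation.* Clip $y$ at $\pm s$, subtract the conditional mean given $|X|$, and divide by $2s$. The resulting function $\phi$ satisfies the conditions of Step 3, and $\|y^\circ-2s\phi\|\le\sqrt B/s$. Hence
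$$\|\mathbb E[y^\circ\mid\mathcal F]\|\le2s\sqrt{C'\delta}+\sqrt B/s.$$
Optimizing $s$ bounds the square of this by $O(\sqrt{B\delta})$. Substituting in (9) proves the theorem. ∎

An odd target in $\mathcal A$ has $\mathbb E\operatorname{Var}(y\mid|X|)=1$. Theorem 5 therefore shows that learning $\mathcal A$ requires $\Omega(N/L^2)=\Omega(n^{k-2}/\log^2n)$ samples. A single large gradient step on a linear model matches this bound.

**Theorem 6.** (Matching upper bound) *Let $k\ge2$, fix $R\ge1$, and use the rule that realizes $v_R$. The orthogonally equivariant predictor*
$$f(x)=\frac{R^2}{2Lm}\sum_{i=1}^my(X_i)\langle\tilde X_i,x\rangle$$
*satisfies, for every $y\in\mathcal A$,*
$$\mathbb E\big(f(\tilde X)-y(X)\big)^2\le\frac C{R^2}+o(1)+\frac{CR^4}m\Big(1+\frac N{L^2}\Big).$$

*Proof.* The mean of $f(\tilde X)$ over the training set is $R^2\,\mathbb E_{X'}[\rho(X,X')y(X')]$. By (3), this is within $o(1)$ in $L^2$ of $\langle Rv_R,\mathbb E[Rv_Ry]\rangle$. By (1), the latter is within $C/R$ of $\langle\Psi,\mathbb E[\Psi y]\rangle=y$.

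The variance, averaged over the test input, is at most $R^4\,\mathbb E[y^2\tilde X^T\Sigma\tilde X]/(4L^2m)$. Let $W$ be spanned by the top $\lceil L\rceil$ eigenvectors of $\Sigma$. The eigenvalue bound of Lemma 2 gives
$$\tilde X^T\Sigma\tilde X\le15|X|^2+(6L+9)|P_W\tilde X|^2.$$
By the tail bound of Lemma 2, the right side has $L^2$ norm $O(N+L^2)$. Since $\mathbb Ey^4$ is bounded, Cauchy–Schwarz completes the proof. ∎

**Links are the borderline case**: For $k=2$, the signal $L$ exceeds the noise $\sqrt N$ by only a logarithmic factor. The gap in Theorem 4 comes from the shrinkage caused by the induced ridge, and the predictor of Theorem 6 avoids it by overshooting on its training set. For $k\ge3$, no equivariant algorithm escapes.

**Other symmetries**: Consider an interference channel with $n$ users, $n$ subcarriers and independent Rayleigh fading. Here $N=2n^3$. Even if both users and subcarriers may be renumbered, Theorem 5 requires $\Omega(n/\log^2n)$ samples to improve on prediction from $|X|$ alone. For signals of length $N$ aligned by cyclic shifts, it requires $\Omega(N/\log^2N)$ samples.

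## V. Conclusions

This paper determined how far renumbering can replace a permutation invariant architecture. It can do so for node features. For link features, it leaves an MLP in the NTK regime a factor $\Theta(n/\log n)$ behind a GNN, with an explicit optimal learning curve. For features with three or more indices, a polynomial gap remains under every orthogonally equivariant algorithm. Exact invariance of the model is thus not enough to obtain the advantage of a GNN.

The results are asymptotic, with errors that decay as powers of $\log n$, and they concern Gaussian features and one output per network. Correlated channels and per-user outputs, such as the power allocations in [5], are left for future work.
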